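# MAXIMUM LIKELIHOOD CONTROL OF MARKOVIAN DECISION PROCESSES WITH A COMPACT PARAMETER SET

Claude

*Autonomous unpublished manuscript*

## – UNDECIDABILITY OF AVERAGE OPTIMALITY –

## 1. Introduction

The simplest way to control a Markovian decision process (MDP) with an unknown parameter is to compute the maximum likelihood estimate in every period and to act as if it were correct. Kurano [1] and Mandl [2] proved that this policy is optimal in the average return criterion under identifiability conditions, which require that parameter values can be told apart however the system is controlled. Borkar and Varaiya [3] showed that without such a condition the policy can fail. Kumar [4] showed that on a compact parameter set the estimates need not even converge. Modified policies were then developed (for example [5]), but the question remains: for which models is the original policy optimal?

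The closest work is that of Slivkins, Xu and Zuo [6]. For finite classes of bandit and episodic models, they give a necessary and sufficient condition for the policy to succeed from arbitrary initial data. For infinite classes, with Gaussian rewards, they obtain a characterization up to a margin, and they point out that a complete one is harder to obtain.

In this paper we show that for MDP's with a compact parameter set no effective characterization exists. It is enough to add one real number to Kurano's finite parameter. We construct models with fixed finite numbers of states and actions, strictly positive transition probabilities which are affine in the real number, and a unique optimal action for each parameter value. In each model one of the following holds:

- The policy is optimal for every parameter value.
- For some parameter value it earns an arbitrarily small prescribed fraction of the optimal return, or less.

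No algorithm can tell which. Consequently the average return of the policy cannot be approximated, and no formula built from polynomials, exponentials and logarithms is a necessary and sufficient condition for optimality. Under the same positivity and uniqueness assumptions, a finite parameter set admits a simple criterion, so the real number cannot be dispensed with.

The proof has two parts. First, maximizing the likelihood over a superfluous real parameter returns a group of false hypotheses to the lead again and again. This is the effect of the law of the iterated logarithm which is familiar from optional stopping [7]. Within the group, the estimate moves as in a misspecified model, where it is known that beliefs can cycle [8].

Second, the log-likelihood ratios within the group are made to run a counter program. Related simulations are known for piecewise constant differential equations [9], and for constrained random walks, where the simulating steps are deterministic [10]. In our walk every step has positive probability at all times, so the computation must survive noise and recover from errors. It is timed by a cycle of geometrically growing length, like the cycle in Shapley's example of fictitious play [11].

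The theorem differs in kind from the undecidability of optimal control under partial observation [12]. In our models an optimal policy is easy to find: try all actions at a sparse set of times, and otherwise use the one with the best sample mean [7]. What cannot be decided is whether the maximum likelihood policy works.

## 2. Definitions and Notations

A *model* consists of states $S=\{1,\dots,N\}$, actions $A=\{1,\dots,K\}$, a rational return function $r(i,k)$, and transition probabilities $q(j\mid i,k,\theta)$, where

$$\theta=(l,u)\in\Theta=\{1,\dots,M\}\times[-\tfrac12,\tfrac12].$$

We call $l$ the *label* of $\theta$. For each label, $q$ is an affine function of $u$ with rational coefficients, so a model has a finite description. If $q$ does not depend on $u$, we have the finite parameter set of [1].

The state and the action at time $t$ are $X_t$ and $\Delta_t$. For a policy $R$ and $X_0=i$, put

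$$w_t(R,\theta)=E_\theta\, r(X_t,\Delta_t),\qquad g(i,R,\theta)=\liminf_{T\to\infty}\frac1{T+1}\sum_{t=0}^T w_t(R,\theta).$$

We use the following conditions, which imply conditions (A) and (B) of [1].

(A) $0\le r(i,k)\le 1$ for all $i,k$.

(B⁺) $q(j\mid i,k,\theta)>0$ for all $i,j,k,\theta$.

**Lemma 1** ([13]). *Under (A) and (B⁺), for each $\theta$ there are numbers $g(\theta)$ and $v_i(\theta)$, the latter unique up to an additive constant, such that*

$$g(\theta)+v_i(\theta)=\max_{k\in A}\Big\{r(i,k)+\sum_j q(j\mid i,k,\theta)v_j(\theta)\Big\},\qquad i\in S.\tag{$*$}$$

*Moreover $g(\theta)=\sup_R g(i,R,\theta)$ for every $i$.*

Let $d_\theta(i,k)\ge0$ be the amount by which action $k$ falls short of the maximum in $(*)$. Summing $(*)$ along the process gives

$$g(i,R,\theta)=g(\theta)-\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T E_\theta\, d_\theta(X_t,\Delta_t).\tag{1}$$

As in [1], $R$ is called *optimal* if $g(i,R,\theta)=g(\theta)$ for all $i$ and $\theta$. The next condition removes any ambiguity about the action to be taken.

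(U) The maximum in $(*)$ is attained by exactly one action $f_*(i,l)$, which depends on $\theta$ only through its label $l$.

The likelihood at time $t$ is

$$L_t(\theta)=\prod_{s<t}q(X_{s+1}\mid X_s,\Delta_s,\theta).$$

Let $\hat l_t$ be the smallest label which maximizes $\max_u L_t(l,u)$. For a finite word $\mathbf a$ of actions, the *maximum likelihood policy* $\pi^*_{\mathbf a}$ first takes the actions of $\mathbf a$, and afterwards takes $\Delta_t=f_*(X_t,\hat l_t)$. A word of length one gives Kurano's policy $\pi^*_{a_0}$.

## 3. Construction of the Models and Theorem

We first define a random walk associated with a counter program, and then a model in which this walk appears as a vector of log-likelihood ratios.

**The program.** A two-counter program has finitely many instructions, among them $\mathrm{start}$ and $\mathrm{halt}$. An instruction observes which of two non-negative integer counters are zero. Accordingly it adds $-1$, $0$ or $1$ to each counter, keeping it non-negative, and names the next instruction. The instruction $\mathrm{halt}$ changes nothing and repeats itself. By Minsky's theorem [14] we can fix a program for which

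$$\mathsf{Halt}=\{m\ge1:\ \text{the program reaches halt from start with counters }(m,0)\}$$

is not recursive.

Encode the instructions by words in $\{-1,1\}^h$, and let unused words stand for instructions which do nothing. For $\omega=(p,s_1,s_2)\in\{-1,1\}^{h+2}$, suppose that instruction $p$ is executed and that counter $i$ is zero exactly when $s_i=-1$. Let $\mathrm{next}(\omega)$ be the next instruction, and let $d_1,d_2$ be the changes of the counters. Put

$$\delta=10^{-7},\qquad \mu=10^6,\qquad \Lambda_\omega(x_0,x_1,x_2)=\mu\,(x_0,\ x_1+d_1x_0,\ x_2+d_2x_0).$$

**The walk.** Let $n=2h+11$ and $\Sigma=\{-1,1\}^n$. Divide the $n$ coordinates into the following blocks:

- a *clock* $\xi=(\xi_1,\xi_2)$;
- a *switch* $c$;
- two words $P$ and $Q$, of lengths $h$ and $h+2$;
- two registers $V=(V_0,V_1,V_2)$ and $W=(W_0,W_1,W_2)$.

The corresponding blocks of a sign vector $\sigma\in\Sigma$ are written $\bar\xi,\bar c,\bar P,\bar Q,\bar V,\bar W$. We define a *drift* $F(\sigma)\in\mathbb Q^n$ block by block.

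The values $(+,+)$, $(-,+)$, $(-,-)$, $(+,-)$ of $\bar\xi$ are called quadrants 1, 2, 3, 4, counted modulo 4. In quadrants 1 and 3 we call $\xi_1$ *falling* and $\xi_2$ *rising*. In quadrants 2 and 4 the roles are exchanged. The falling coordinate has drift $-\delta$ times its sign, and the rising coordinate has drift $100\delta$ times its sign.

The other drifts are given by the table. Those not listed are zero.

| Quadrant | $\bar c=-1$ (step) | $\bar c=+1$ (restart) |
|---|---|---|
| 1 | $F_c=\delta\bar c,\quad F_Q=\delta(\bar P,\bar V_1,\bar V_2)$ | the same |
| 2 | $F_P=\delta\,\mathrm{next}(\bar Q),\quad F_V=-\delta\bar V,\quad F_W=\delta\Lambda_{\bar Q}\bar V$ | $F_P=\delta\,\mathrm{start},\quad F_V=-\delta\bar V,\quad F_W=-\delta\bar W$ |
| 3 | $F_V=\delta\bar W,\quad F_W=-\delta\bar W$ | $F_V=\frac{\delta}{m}\,(1,\ m-\frac12,\ -\frac12)$ |
| 4 | $F_c=-\delta\bar c$ | the same |

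Every component of $F$ has modulus at most $2\mu\delta=1/5$. Let $H\subset\Sigma$ consist of the sign vectors in quadrant 4 with $\bar P=\mathrm{halt}$.

For $|a|<2/3$, let $p_a$ be the distribution on $\{-1,0,1\}$ with

$$p_a(0)=\tfrac13,\qquad p_a(\pm1)=\tfrac13\pm\tfrac a2 .$$

Its mean is $a$. The *walk* is the Markov chain $Z_t$ on $(\mathbb Z+\frac12)^n$ whose coordinates take conditionally independent steps, the $j$-th with distribution $p_{F_j(\operatorname{sgn}Z_t)}$.

**The model.** Let $\varepsilon,\eta\in(0,\frac1{10}]$ be rational. The labels are $1$, $2$ and the elements of $\Sigma$, in this order, with $\Sigma$ ordered lexicographically and $+1$ before $-1$. The actions have the same names. Labels and actions in $\Sigma$ are called *working*.

A state is a triple $(y,b,e)\in\{-1,0,1\}^n\times\{0,1\}\times\{-1,1\}$. Its return, whatever the action, is

$$r(y,b,e)=(1-\varepsilon)\,b+\frac\varepsilon2\Big(1+\frac1n\sum_j y_j\Big).$$

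The distribution of the next state does not depend on the present state. Its $n+2$ components are independent, with the following distributions.

- The sign $e$ has mean $u$ under a working label, and mean $0$ under labels 1 and 2.
- The probability of $b=1$ is $\eta$, with two exceptions under label 2: it is $1-\eta$ for action 2, and $2\eta$ for the actions in $H$.
- The component $y_j$ has distribution $p_a$, where $a$ is as follows.

| | action 1 | action 2 | action $k\in\Sigma$ |
|---|---|---|---|
| labels 1 and 2 | $1/3$ | $0$ | $k_jF_j(k)$ |
| label $\sigma\in\Sigma$ | $1/3$ | $0$ | $\frac25k_j\sigma_j$ |

Call this model $\mathcal M(m,\varepsilon,\eta)$. Its sizes $N=4\cdot3^n$ and $K=M=2^n+2$ do not depend on $m,\varepsilon,\eta$, and it satisfies (A) and (B⁺).

In $(*)$ we may take $v_i=r(i)$, so the best action is the one which maximizes the expected return of the next state. Since $\frac15<\frac13<\frac25$, this is action $\sigma$ under label $\sigma$, and action 1 under label 1. Under label 2, action 2 yields at least $(1-\varepsilon)(1-\eta)$, and every other action yields at most $\varepsilon+2\eta$. Hence (U) holds, with $f_*(i,l)=l$.

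**Theorem.** *In the model $\mathcal M(m,\varepsilon,\eta)$ the following hold.*

*(i) If $m\in\mathsf{Halt}$, then $\pi^*_{\mathbf a}$ is optimal for every initial word $\mathbf a$.*

*(ii) If $m\notin\mathsf{Halt}$, then $\pi^*_{\mathbf a}$ is optimal for no initial word $\mathbf a$.*

*(iii) From $m$ and $\varepsilon$ one can compute $\eta$ such that, for $\theta$ with label 2, we have $g(\theta)\ge1-2\varepsilon$, while $m\notin\mathsf{Halt}$ implies $w_t(\pi_1^*,\theta)\le4\varepsilon$ for all $t\ge1$.*

**Corollary.** *Consider the models of these fixed sizes $N,K,M$ which satisfy (A), (B⁺) and (U).*

*(a) No algorithm decides whether $\pi_1^*$ is optimal. For no constant $\gamma<\frac12$ is there an algorithm which computes $g(i,\pi_1^*,\theta)$, for given $i$ and rational $\theta$, with error at most $\gamma$.*

*(b) Optimality of $\pi_1^*$ is not equivalent to any first-order formula in the coefficients of $q$ and $r$ built from real constants, $+$, $\times$, $<$, $\exp$ and $\log$, with quantifiers over real numbers.*

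*(c) No computable function assigns to every model an integer $T_0\ge1$ such that, whenever $\pi_1^*$ is optimal, $\frac1T\sum_{t=1}^Tw_t(\pi_1^*,\theta)\ge g(\theta)-\frac14$ for all $\theta$ and all $T\ge T_0$.*

Part (b) covers identifiability conditions, as well as inequalities between Kullback–Leibler divergences of the transition probabilities.

For comparison we record the situation without the real parameter. Sufficiency is due to [3]. Necessity is a short change of measure, in the spirit of the condition in [6].

**Proposition.** *Assume (A), (B⁺) and (U), and let $q$ be independent of $u$. Then $\pi^*_{\mathbf a}$ is optimal if and only if the following holds for all labels $l,l'$.*

(C⁻) *If $q(\cdot\mid i,f_*(i,l'),l')=q(\cdot\mid i,f_*(i,l'),l)$ for all $i$, then $f_*(\cdot,l')=f_*(\cdot,l)$.*

## 4. Proof of Theorem

We need a lemma on likelihood ratios and a lemma on the walk. The first uses the argument of Lemma 3 in [1]. We say that $(i,k)$ *separates* $\theta$ and $\theta'$ if $q(\cdot\mid i,k,\theta)\ne q(\cdot\mid i,k,\theta')$.

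**Lemma 2.** *Assume (B⁺). Fix a policy and $\theta,\theta'\in\Theta$. Let $\nu_t$ be the number of $s<t$ for which $(X_s,\Delta_s)$ separates $\theta$ and $\theta'$. There is $\lambda\in(0,1)$ such that, almost surely under $\theta$,*

$$\sup_t\ \lambda^{-\nu_t}\,L_t(\theta')/L_t(\theta)<\infty .$$

*In particular, the ratio tends to zero if $\nu_t\to\infty$, and is eventually constant otherwise.*

*Proof.* By the Cauchy–Schwarz inequality there is $\rho\in(0,1)$ with

$$\sum_j\sqrt{q(j\mid i,k,\theta)\,q(j\mid i,k,\theta')}\le\rho$$

for every separating pair. For the other pairs the sum is 1. Thus $\rho^{-\nu_t}\sqrt{L_t(\theta')/L_t(\theta)}$ is a non-negative supermartingale, and so it is almost surely bounded. Take $\lambda=\rho^2$. ∎

**Lemma 3.** *Let the walk start at any point $Z_0$, and call $t$ a visit if $\operatorname{sgn}Z_t\in H$.*

*(i) If $m\in\mathsf{Halt}$, there are almost surely infinitely many visits.*

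*(ii) If $m\notin\mathsf{Halt}$, there are almost surely finitely many visits.*

*(iii) From $m$, $\varepsilon$ and $\|Z_0\|_\infty$ one can compute $t_1\ge1$ such that, if $m\notin\mathsf{Halt}$, there are at most $t_1$ visits with probability at least $1-\varepsilon$.*

*Proof.* For each coordinate $j$ put $\zeta^j_s=Z^j_{s+1}-Z^j_s-F_j(\operatorname{sgn}Z_s)$. Let $G$ be the event that

$$\Big|\sum_{s<t}\zeta^j_s\Big|\le t^{0.6}\quad\text{and}\quad\Big|\sum_{s<t}\operatorname{sgn}(Z^j_s)\,\zeta^j_s\Big|\le t^{0.6}\qquad\text{for all }j\text{ and all }t\ge t_0 .\tag{2}$$

Both sums are martingales with increments bounded by 2. Azuma's inequality gives

$$\Pr(G^c)\le4n\sum_{t\ge t_0}\exp(-t^{0.2}/8).\tag{3}$$

All constants implied by $O(\cdot)$ below are absolute. We take $t_0^{0.6}\ge\|Z_0\|_\infty$ and $t_0\ge C_0m^5$, where $C_0$ is a sufficiently large absolute constant. Steps 1–3 are deterministic consequences of (2).

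*Step 1. The clock.* We have $|z'|-|z|\ge\operatorname{sgn}(z)(z'-z)$ for $z\neq0$. Hence (2) gives, for $t\ge t_0$,

$$99\,\delta t-O(t^{0.6})\le|\xi_1(t)|+|\xi_2(t)|\le101\,\delta t+O(t^{0.6}).\tag{4}$$

Call $\tau\ge t_0$ a *gate* of quadrant $i$ if at time $\tau$ the clock is in quadrant $i$ and its rising coordinate has modulus $\frac12$.

There is a gate in $[t_0,104t_0]$. Indeed, if the clock stayed in one quadrant throughout this interval, (2) and (4) would make the modulus of the falling coordinate negative. Let $t$ be the first time after $t_0$ at which a clock coordinate has changed sign. By (4), only one has done so. If it is the falling coordinate, $t$ is a gate. If it is the rising coordinate, $t-1$ is a gate.

Now let $\tau$ be a gate of quadrant $i$. We use "rising" and "falling" with reference to this quadrant. Let $\tau'$ be the first later time at which the falling coordinate has changed sign. In $[\tau,\tau')$ the clock is in quadrant $i$ or $i-1$. In both, the rising coordinate has drift at least $\delta$ in the direction of its sign at time $\tau$. By (2), it has this sign from time $\tau+O(\tau^{0.6})$ up to and including $\min(\tau',104\tau)$.

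Consequently, up to $\min(\tau',104\tau)$, the falling coordinate has moved by $\delta(t-\tau)+O(\tau^{0.6})$ at time $t$, in the direction opposite to its sign. Together with (4), this yields

$$99\,\tau\le\tau'\le103\,\tau ,\tag{5}$$

and $\tau'$ is a gate of quadrant $i+1$.

Starting from the first gate, we thus divide time into intervals $[\tau,\tau')$. We call such an interval a *phase $i$* if $\tau$ is a gate of quadrant $i$. It begins with a *transition* of $O(\tau^{0.6})$ steps, in which the clock is in quadrant $i$ or $i-1$. In the remaining *main part* the clock is in quadrant $i$.

A *cycle* consists of consecutive phases 1, 2, 3, 4. Number the complete cycles $0,1,2,\dots$. This step has used (2) only for the clock coordinates.

*Step 2. Three operations.* Consider a phase $[\tau,\tau')$. During its transition every coordinate moves by $O(\tau^{0.6})$, and $\delta(\tau'-\tau)\ge98\,\delta\tau$. The coordinates of $c,P,Q,V$ always have drift of modulus at most $\delta$, so they satisfy

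$$|z(t)|\le2\delta t\qquad(t\ge t_0).\tag{6}$$

*Holding.* Suppose that a linear combination of at most four coordinates, with coefficients $O(1)$, has zero drift in the main part. By (2) it stays within $O(\tau^{0.6})$ of its initial value up to time $\tau'$.

*Erasing.* Suppose that $|z(\tau)|\le50\,\delta\tau$ and that $z$ has drift $-\delta\operatorname{sgn}z$ in the main part. Then $z$ visits $\pm\frac12$ in the main part, since otherwise its sign would be constant and (2) would make its modulus negative. After the last such visit its sign is constant, so $z(\tau')=O(\tau^{0.6})$.

*Writing.* Suppose that $z$ satisfies (6). If its drift in the main part is $\delta s$ for a fixed $s=\pm1$, then $s\,z(\tau')\ge90\,\delta\tau$. If its drift is $\delta\operatorname{sgn}z$, the second bound in (2) gives $|z(\tau')|\ge90\,\delta\tau$. In either case $z$ keeps its sign if it is then held for up to three phases.

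In particular, the switch has a constant sign throughout phases 2 and 3 of each cycle. We call the cycle a *restart* if this sign is positive, and a *step* otherwise.

*Step 3. The simulation.* Consider a restart cycle other than cycle 0, and let $\tau$ be the beginning of its phase 2. The drift of a coordinate of $W$ has modulus at most $2\mu\delta$ in quadrant 2, and at most $\delta$ elsewhere. By (5), the clock was last in quadrant 2 no later than $\tau/99^3+O(\tau^{0.6})$. Therefore

$$\|W(\tau)\|_\infty\le(2\mu/99^3+1)\,\delta\tau+O(\tau^{0.6})\le4\delta\tau .$$

So, whatever happened earlier, phase 2 erases $V$ and $W$ and writes $\mathrm{start}$ into $P$. At the end $T_0$ of phase 3 we have

$$V^{(0)}=\beta\,(1,\ m-\tfrac12,\ -\tfrac12)+O(T_0^{0.6}),\qquad W=O(T_0^{0.6}),$$

where $\beta$ is $\delta/m$ times the length of that phase. Thus $\beta\ge\delta T_0/(2m)$.

Suppose that the next $k$ cycles are steps. Let $T_k$ be the end of phase 3 of the last of them, and put $V^{(k)}=V(T_k)$. Let $\kappa^{(k)}_1,\kappa^{(k)}_2\le m+k$ be the counters of the program after $k$ instructions. Since $103^{2.4}<\mu/10$, (5) gives

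$$T_k^{0.6}\le(\mu/10)^k\,T_0^{0.6}.\tag{7}$$

We prove the following by induction on $k$.

1. The last phase 2 before $T_k$ has written into $P$ the instruction reached after $k$ steps of the program, and $W(T_k)=O(T_k^{0.6})$.
2. For $i=1,2$, the number $V_i^{(k)}$ has the sign of $\kappa_i^{(k)}-\frac12$, and its modulus is at least $\mu^k\beta/8$.

Assertion 1 has been shown for $k=0$. Let $k\ge1$, and assume both assertions for all smaller indices.

In the phases 4 and 1 which follow $T_{k-1}$, the blocks $P,V,W$ are held. They move by $O(T_{k-1}^{0.6})$, which is less than $\mu^{k-1}\beta/8$ by (7) and the choice of $t_0$. So $\omega=(\bar P,\bar V_1,\bar V_2)$ is constant in these phases, and it records the correct instruction and the correct zero tests. Phase 1 writes $\omega$ into $Q$.

Phase 2 writes $\mathrm{next}(\omega)$ into $P$, erases $V$, and holds $W+\Lambda_\omega V$. At its end $\tau$ we therefore have

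$$V=O(T_k^{0.6}),\qquad W=\Lambda_\omega V^{(k-1)}+O(T_k^{0.6}).$$

Since $T_{k-1}\le\tau/99^3$, (6) gives $\|W\|_\infty\le5\delta\tau$. Hence phase 3 erases $W$, while it holds $V+W$. This proves assertion 1, together with

$$V^{(k)}=\Lambda_\omega V^{(k-1)}+O(T_k^{0.6}).\tag{8}$$

For assertion 2, put $D_i^{(k)}=V_i^{(k)}-(\kappa_i^{(k)}-\frac12)V_0^{(k)}$. Then $D_i^{(0)}=O(mT_0^{0.6})$, and (8) gives

$$V_0^{(k)}=\mu V_0^{(k-1)}+O(T_k^{0.6}),\qquad D_i^{(k)}=\mu D_i^{(k-1)}+O\big((m+k)T_k^{0.6}\big).$$

Divide by $\mu^k$ and sum, using (7). Uniformly in $k\ge0$,

$$\mu^{-k}V_0^{(k)}=\beta+O(T_0^{0.6}),\qquad \mu^{-k}D_i^{(k)}=O(mT_0^{0.6}).$$

Because $\beta\ge\delta T_0/(2m)$ and $T_0\ge C_0m^5$, we obtain $V_0^{(k)}\ge\mu^k\beta/2$ and $|D_i^{(k)}|\le\mu^k\beta/8$. As $|\kappa_i^{(k)}-\frac12|\ge\frac12$, assertion 2 follows, also for $k=0$.

The clock is in quadrant 4 only during a phase 4 and the transition of the next phase, and $P$ is held at these times. We conclude that, from the first restart after cycle 0 onward, a cycle produces visits exactly when the simulated program is at $\mathrm{halt}$.

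*Step 4. The switch.* Generate the steps of different coordinates from independent sources of randomness. The path of the clock depends only on its own sources. Condition on a clock path which satisfies (2), so that the phases are fixed.

The switch is then a Markov chain with time-dependent transition probabilities, which are invariant under $c\mapsto-c$. From either of $\pm\frac12$ it moves to each of $\pm\frac12$ with probability at least $\frac14$. By symmetry, the probabilities of being positive at a given later time, starting from $\frac12$ and from $-\frac12$, add up to 1. So after a visit to $\pm\frac12$, each sign has probability at least $\frac14$ at any given later time.

Call cycle $j\ge1$ *void* if $c$ does not visit $\pm\frac12$ in phase 4 of cycle $j-1$. Prescribe a sign, and condition on the path of $c$ up to the beginning of that phase. With probability at least $\frac14$, either cycle $j$ is void or $c$ has the prescribed sign at the beginning of phase 2 of cycle $j$.

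On $G$ no cycle is void, because phase 4 erases $c$. It follows that, almost surely on $G$, every finite pattern of restarts and steps occurs infinitely often. It also follows that

$$\Pr(G\text{ holds and cycles }1,\dots,J\text{ are all steps})\le(3/4)^J.\tag{9}$$

*Step 5. Conclusion.* If the program halts after $J$ instructions, each restart after cycle 0 which is followed by $J$ steps produces a visit. If it never halts, there is no visit after the first such restart. By (3), $\Pr(G)\to1$ as $t_0\to\infty$. This proves (i) and (ii).

For (iii), compute an admissible $t_0$ and a number $J$ which make the bounds (3) and (9) at most $\varepsilon/2$ each. On $G$, cycle $J$ ends before time $t_1=104\cdot103^{4(J+2)}\,t_0$, and this $t_1$ has the required property. ∎

**Proof of Theorem.** Under labels 1 and 2 the likelihood does not depend on $u$, and we write $L_t(1)$, $L_t(2)$. Let $e_1,e_2,\dots$ be the observed signs. For a working label $\sigma$,

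$$\max_uL_t(\sigma,u)=L_t(\sigma,0)\,\exp(\varphi_t),\qquad \varphi_t=\max_{|u|\le1/2}\ \sum_{s=1}^t\log(1+ue_s).$$

Put $E_t=e_1+\dots+e_t$. We have $z-z^2\le\log(1+z)\le z$ for $|z|\le\frac12$. Taking $u=E_t/(2t)$ for the lower bound, we get

$$E_t^2/(4t)\le\varphi_t\le|E_t|/2 .$$

If the signs are fair, the law of the iterated logarithm therefore gives, almost surely,

$$\limsup_{t\to\infty}\varphi_t=\infty,\qquad \varphi_t=o(t).\tag{10}$$

Let $Y_j(t)$ be the sum of $k_jy_j$ over all uses of a working action $k$ before time $t$, where $y$ belongs to the resulting state. Since $p_{2/5}(\pm1)=\frac4{15}2^{\pm1}$, the likelihood $L_t(\sigma,0)$ equals $\prod_j2^{\sigma_jY_j(t)}$ times a factor independent of $\sigma$. So the first working label of largest likelihood is $\operatorname{sgn}(Y(t)+\frac12)$. After the initial word, the policy always chooses this action, action 1 or action 2.

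Under label 1 or 2, the increment $k_jy_j$ has distribution $p_{F_j(k)}$, and actions 1 and 2 leave $Y$ unchanged. Hence the process can be realized as follows. After the initial word, generate an infinite path of the walk, starting from the current value of $Y+\frac12$. Each time the policy chooses a working action, use the next step of this path. The successive working actions are then $\operatorname{sgn}Z_0,\operatorname{sgn}Z_1,\dots$. The components $b$ and $e$ are generated from independent sources.

*(i)* By (1) and bounded convergence, it suffices to show that the best action is almost surely used with limiting frequency 1.

First let the true parameter be $(\sigma,u)$ with $\sigma\in\Sigma$. We claim that

$$L_t(l)/L_t(\sigma,u)\to0\qquad(l=1,2).$$

If $u\ne0$, every action separates these parameters, and Lemma 2 applies. If $u=0$, both ratios are bounded by Lemma 2, so (10) forces the estimate to be a working label infinitely often. Every working action separates $\sigma$ from labels 1 and 2, because $|F_j|<\frac25$. Lemma 2 again gives the claim.

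Thus only working actions are used from some time on. Each of them separates $(\sigma,u)$ from $(\sigma',u)$ for $\sigma'\ne\sigma$, so

$$L_t(\sigma',0)/L_t(\sigma,0)=L_t(\sigma',u)/L_t(\sigma,u)\to0 .$$

Therefore action $\sigma$ is used from some time on.

Next let the true label be $l\in\{1,2\}$, and let $\nu_t$ count the working actions before time $t$. By Lemma 2 there are $\lambda<1$ and an almost surely finite $C$ such that

$$L_t(\sigma,0)\le C\lambda^{\nu_t}L_t(l)\qquad\text{for all }\sigma\in\Sigma\text{ and all }t.$$

Whenever the estimate is a working label, we must have $C\lambda^{\nu_t}\exp(\varphi_t)\ge1$. By (10), it follows that $\nu_t=o(t)$.

On the other hand, actions other than action 1 are used infinitely often. For action 1 separates no two parameters with $u=0$. If it alone were used from some time on, all likelihood ratios among these parameters would become constant. By (10), a working label would later be the estimate, which is a contradiction.

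So either action 2 or working actions are used infinitely often. In the second case, since $m\in\mathsf{Halt}$, Lemma 3 shows that actions in $H$ are used infinitely often. Both action 2 and the actions in $H$ separate labels 1 and 2. By Lemma 2, the false one of these two labels is the estimate only finitely often. Together with $\nu_t=o(t)$, this shows that action $l$ has limiting frequency 1.

*(ii)* Let $m\notin\mathsf{Halt}$, and let the true label be 2. Let $B$ be the event that $b=0$ results from every action of the initial word and from every later use of an action in $H$. By Lemma 3 the walk has finitely many visits. The corresponding values of $b$ are independent of the walk, and each is 0 with probability $1-2\eta$. Hence $\Pr(B)>0$.

An outcome with $b=0$ never favours label 2 over label 1, and actions outside $H\cup\{2\}$ do not separate these labels. By induction, on $B$ we have $L_t(1)\ge L_t(2)$ for all $t$, and action 2 is never used after the initial word. Every other action has $d_\theta>0$. By (1), the policy is not optimal.

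*(iii)* With initial action 1, the walk starts at $(\frac12,\dots,\frac12)$. Its law does not involve $\eta$. Compute $t_1$ as in Lemma 3, and put $\eta=\varepsilon/(2t_1)$. For label 2 we then have

$$g(\theta)\ge(1-\varepsilon)(1-\eta)\ge1-2\varepsilon .$$

Let $m\notin\mathsf{Halt}$. Action 2 can be used only after some action in $H$ has produced $b=1$. This has probability at most $\varepsilon+2\eta t_1=2\varepsilon$. Every other action yields an expected return of at most $\varepsilon+2\eta\le2\varepsilon$ in the next period. So $w_t(\pi_1^*,\theta)\le4\varepsilon$ for all $t\ge1$. ∎

**Proof of Corollary.** (a) The first assertion follows from (i) and (ii). For the second, choose $\eta$ as in (iii) and take $\theta=(2,0)$. Then $g(i,\pi_1^*,\theta)$ is at least $1-2\varepsilon$ if $m\in\mathsf{Halt}$, and at most $4\varepsilon$ otherwise. If $6\varepsilon<1-2\gamma$, an approximation within $\gamma$ decides $\mathsf{Halt}$.

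(b) The coefficients of $\mathcal M(m,\frac1{10},\frac1{10})$ are fixed polynomials in $x=1/m$. Substituting them into the formula would define a set of real numbers $x$ which contains $1/m$ exactly when $m\in\mathsf{Halt}$. By Wilkie's theorem [15], every subset of the line defined by such a formula is a finite union of points and intervals. Then $\mathsf{Halt}$ would be finite or cofinite, and hence recursive.

(c) Take $\varepsilon=\frac1{20}$, $\eta$ as in (iii), and $\theta=(2,0)$. The policy only compares maxima of rational polynomials on an interval, so the average of $w_1,\dots,w_{T_0}$ can be computed exactly. It would be at least $0.65$ for $m\in\mathsf{Halt}$ and at most $0.2$ otherwise. This would decide $\mathsf{Halt}$. ∎

**Proof of Proposition.** Let $l$ be the true label, and let $q_0>0$ be the smallest transition probability. Under any policy, every state almost surely has lower frequency at least $q_0$.

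By Lemma 2, each likelihood ratio is eventually constant or tends to zero. So $\hat l_t$ is eventually equal to a random label $l_\infty$. Its ratio to $l$ does not tend to zero, and therefore no pair $(i,f_*(i,l_\infty))$ separates $l_\infty$ and $l$. By (1) and (U), the policy attains the optimal average return under $l$ if and only if $f_*(\cdot,l_\infty)=f_*(\cdot,l)$ almost surely. Thus (C⁻) is sufficient.

Conversely, suppose that the policy is optimal and that $l,l'$ violate (C⁻). Under $l'$ there is a time $t$ such that the event

$$\{\Delta_s=f_*(X_s,l')\text{ for all }s\ge t\}$$

has positive probability. On this event $L_s(l)/L_s(l')\ge q_0^{\,t}$ for all $s$. So the event has positive probability under $l$ as well, which contradicts optimality under $l$. ∎
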